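# Playing Against Opponents With Any Bound on Their Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raju, Ehlers and Topcu introduced games on graphs in which a fully informed system player faces an unknown deterministic opponent with partial information and at most $k$ memory states. We study the games that the system player wins for *every* $k$, which we call *robust*. We prove that a parity game with $n$ states is robust as soon as it is won for a single bound of size $2^{\mathrm{poly}(n)}$, and that deciding robustness is EXPTIME-complete. In every robust reachability game with deterministic transitions, a system player that knows $k$ wins with $O(\log k)$ bits of memory, in a number of rounds polynomial in $k$. The degree of the polynomial depends on the game and is $2^{\Theta(n)}$ in the worst case. In the same games, a randomized player that may fail with probability $\varepsilon$ need not know $k$, and wins in time polynomial in $k/\varepsilon$. We also allow an outside stimulus to influence the transitions. The cutoff remains valid, and in robust reachability games deterministic strategies can then need $2^k$ rounds, while randomized strategies that know $k$ still need only polynomially many.

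## 1 Introduction

In reactive synthesis, a controller is obtained as a winning strategy in a game between a system and its environment. Often no such strategy exists, because the game lets the environment see everything and react in arbitrarily complicated ways. Raju, Ehlers and Topcu [15] proposed to withdraw both powers. Their environment sees only a public part of the state and follows an unknown strategy with at most $k$ memory states. Nothing is assumed about its goals.

Consider a robot that waits out of sight next to a doorway, while a human nearby may at some moment walk through it. Once the human has passed, the way is clear. If the human walks through just as the robot crosses, they collide. No controller is guaranteed to get across safely against an unrestricted human. However, a human with $k$ memory states who observes no change and stays put for $k$ rounds will stay put forever. The robot can wait that long and then cross.

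Two difficulties arise in using this model. The first is the choice of $k$. A designer can rarely defend one particular number, and would like to know that a controller exists however generously the bound is chosen, as it does in the example. Solving the game for $k=1,2,3,\dots$ does not by itself establish this. The second is the cost of adaptation. There are exponentially many opponents with $k$ states, and a controller that tries them one at a time is slow. Moreover, a failed experiment can be irreversible.

This paper shows that the first difficulty has a finite answer, and that the games for which the answer is positive have enough structure to overcome the second.

### Results, outline and related work.

Let $P$ be the partial-information player and $F$ the full-information player. We study

$$\mathrm{ROBUST}=\{\,\langle G\rangle \mid \text{for every } k,\ F \text{ has a strategy that wins } G \text{ against all } k\text{-memory strategies of } P\,\}.$$

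The arenas of [15] have deterministic transitions, and we call them *closed*. We also allow an outside *stimulus*, which [15] explicitly sets aside.

Our first result is a cutoff. A parity game with $n$ states is robust if and only if $F$ wins it for one bound $k_0=2^{\mathrm{poly}(n)}$ (Theorem 6). An exponential cutoff is necessary, and ROBUST is EXPTIME-complete (Theorem 8). Table 1 lists our results on the cost of winning. In bounds involving $k$, the game is fixed, and constants and exponents depend on it.

**Table 1.** The cost of winning a robust game against $k$-memory opponents. Player $F$ knows $k$ unless stated otherwise.

| Arena | Objective of $F$ | Deterministic $F$ | Randomized $F$, error $\varepsilon$ |
|---|---|---|---|
| Closed | Reachability | $\mathrm{poly}(k)$ rounds and $O(\log k)$ bits | $\mathrm{poly}(k/\varepsilon)$ rounds, without knowing $k$ |
| With stimulus | Reachability | more than $2^k$ rounds in some game | $\mathrm{poly}(k/\varepsilon)$ rounds |
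| Closed | Parity | $O(k^2)$ bits; at least $k-1$ in some game | not studied |

In the first deterministic entry, the degree is at most $3\cdot 2^n$ (Theorem 11), and some games need degree at least $2^{(n-3)/4}$ (Theorem 17). The randomized bounds hold for general classes of deterministic opponents, with the description length in place of $k$.

We now outline the ideas. Give $P$ an extra action that stops the game. Let $W$ be the largest set of states from which $F$ can answer each *known* strategy of $P$, either by winning or by being inside $W$ when the game stops. A finite set of opponents behaves like one known opponent that stops at their first disagreement. This shows that a game is robust if it starts in $W$. The converse holds too, and yields the cutoff.

To reach its target, $F$ may have to leave $W$, which is safe only if it can foresee the actions of $P$. We let $F$ *rehearse*. If $F$ knows the next $j$ actions, it can show $P$ the first $j$ observations of a real attempt while privately following a path that returns to $W$. It thereby learns action $j+1$ at no risk. Repeating the rehearsal drives the opponent into a cycle, after which $F$ can foresee $j+1$ actions. The necessary depth does not depend on $k$, so a fixed number of counters suffices. The opponent is never identified.

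**Related work.** Kupferman, Lustig, Vardi and Yannakakis [12] introduced synthesis against transducers of a given size and gave a doubly exponential algorithm. PSPACE lower bounds for a given size appear in [15, 16]. We do not address the complexity for a single given $k$. The question for all $k$ needs the partial information of [15]: if $P$ sees the state, positional determinacy reduces it to the ordinary game.

The closest result on adaptation is in [16]. It assumes *$k$-transducer liveness*, which says that no experiment is irrecoverable, and obtains a controller that uses polynomial space and exponentially many rounds. Faster adaptation is left open there. Our hypothesis concerns all $k$, but it permits irrecoverable moves. Asta and Avni [1] study an opponent drawn from an explicit list of positional strategies. For average payoffs in repeated games, exploiting an automaton is known to take an exponentially larger one [3, 14].

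Population control [4] and explorability [11] also quantify over an unbounded finite parameter. There, one sequence of letters is applied to many fully informed tokens, whereas our player reacts to a single partially informed opponent. Lemma 3 uses the connection between three-player games and alternating tree automata found in [7]. Section 5 uses the halving method [2], together with probabilities of different orders of magnitude, as in concurrent reachability games [8]. The exit action in our lower bounds comes from [15], as does the observation that repeating earlier behavior is safe against limited memory.

## 2 Definitions

**Arenas.** An *arena* is a tuple $\langle V,O,\mathrm{obs},\Sigma_P,\Sigma_F,\Delta,v_0\rangle$, where

- $V$ is a set of $n$ states and $v_0\in V$ is the initial state;
- $\mathrm{obs}:V\to O$ is a surjection that gives the public part, or *observation*, of a state;
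- $\Sigma_P$ and $\Sigma_F$ are finite nonempty sets of actions; and
- $\Delta(v,a,b)\subseteq V$ is a nonempty set of successors, for $v\in V$, $a\in\Sigma_P$ and $b\in\Sigma_F$.

The arena is *closed* if every $\Delta(v,a,b)$ is a singleton. In [15], the state space is a product and $\mathrm{obs}$ is a projection. Any closed arena takes this form if we identify $v$ with $(\mathrm{obs}(v),v)$ and add unreachable states.

**Strategies.** A strategy of $P$ is a function $h:O^+\to\Sigma_P$. Its *residual* after $w\in O^*$ is $x\mapsto h(wx)$. It is a *$k$-memory strategy* if it is computed by a machine $O\times M\to\Sigma_P\times M$ with an initial state and $|M|\le k$. Player $F$ sees neither the machine nor its memory state.

A strategy of $F$ maps the history of states and actions, including the current action of $P$, to $\Sigma_F$. It uses $m$ memory states, or $\log_2 m$ bits, if it is computed by an $m$-state machine that reads one pair in $V\times\Sigma_P$ per round. Strategies are deterministic, except that $F$ may randomize in Section 5.

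**Plays and outcomes.** In a round that starts in $v$, player $P$ receives $\mathrm{obs}(v)$ and plays $a$. Then $F$ plays $b$, and the *stimulus* selects the next state from $\Delta(v,a,b)$. The stimulus may depend on the whole history. In a closed arena, two strategies determine one play.

**Objectives.** The objective $\varphi$ always belongs to $F$. A *parity* objective assigns priorities to states and asks that the least priority seen infinitely often be even. A *reachability* objective asks for a visit to a target set $T$, and a *safety* objective asks that a given set be avoided. We make these sets absorbing, which does not affect who wins or when. Both objectives then become parity objectives. In particular, changing a finite prefix of a play does not affect $\varphi$.

**Games.** A *game* is an arena with an objective. A strategy of $F$ *beats* a set $H$ of strategies of $P$ from $v$ if all its plays from $v$ against members of $H$ satisfy $\varphi$. We omit $v$ when $v=v_0$. A game is *robust* if, for every $k$, some strategy of $F$ beats the set of all $k$-memory strategies.

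## 3 Partial-information player with an arbitrary memory bound

We first characterize robustness by a fixed point and then determine its complexity.

### Robustness has a cutoff.

A *stopping strategy* is a function $h:O^+\to\Sigma_P\cup\{\mathsf{stop}\}$. When it plays $\mathsf{stop}$, the play ends in the current state. For $X\subseteq V$, a strategy of $F$ is an *$X$-answer* to $h$ from $v$ if each of its plays from $v$ against $h$ either ends in $X$, or is infinite and satisfies $\varphi$. Define

$$\Phi(X)=\{v\in V\mid \text{every stopping strategy has an } X\text{-answer from } v\}.$$

The operator $\Phi$ is monotone, and $\Phi(X)\subseteq X$ because $P$ may stop at once. Put $W_0=V$, $W_{i+1}=\Phi(W_i)$ and $W=W_n$. Then $\Phi(W)=W$, and $W$ contains every $X$ with $X\subseteq\Phi(X)$. In a reachability game, $T\subseteq W$.

**Lemma 1.** For all $v\in W$ and $a\in\Sigma_P$, there is $b\in\Sigma_F$ with $\Delta(v,a,b)\subseteq W$.

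*Proof.* Take a $W$-answer to the strategy that plays $a$ and then stops. ∎

**Lemma 2.** From every $v\in W$, player $F$ beats every finite set $H$ of strategies of $P$.

*Proof.* We use induction on $|H|$, for all $v\in W$ at once. The empty set is trivial. Otherwise, let $h_H$ play the common action of the members of $H$ on sequences where they all agree, and stop on all other sequences. Player $F$ follows a $W$-answer to $h_H$. If $h_H$ never stops, the play satisfies $\varphi$.

Suppose that $h_H$ stops on the observation sequence $w$. The current state is then in $W$. The actual opponent plays some action $a$, and $F$ stays in $W$ by Lemma 1. Since the members of $H$ disagree on $w$, fewer than $|H|$ of them satisfy $h(w)=a$. By induction, $F$ beats their residuals after $w$. ∎

**Lemma 3.** The set $\Phi(X)$ is computable in exponential time. There is a bound $N=2^{\mathrm{poly}(n)}$ such that, for every $v\notin\Phi(X)$, some $N$-memory stopping strategy has no $X$-answer from $v$.

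*Proof.* We use two standard facts about alternating parity tree automata [9, 13]. Emptiness is decidable in time exponential in the size of the automaton. If an automaton with $n$ states accepts some tree, it accepts one whose labeling is computed by a finite automaton with $2^{\mathrm{poly}(n)}$ states.

View a stopping strategy $h$ as the tree whose node $w\in O^*$ has label $h(\mathrm{obs}(v)w)$. Consider the automaton with states $V$, initial state $v$, the complement of $\varphi$ as its acceptance condition, and transitions

$$\delta(u,a)=\bigwedge_{b\in\Sigma_F}\ \bigvee_{u'\in\Delta(u,a,b)}(u',\mathrm{obs}(u')).$$

Let $\delta(u,\mathsf{stop})$ be true exactly when $u\notin X$. The acceptance game on $h$ is the game between $F$ and the stimulus in which $P$ follows $h$. This game is determined. Hence the automaton accepts $h$ if and only if $h$ has no $X$-answer from $v$. Both claims follow. ∎

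In closed reachability games, we can say more. A *guide* is a function $\beta:\Sigma_P^+\to O$. A path $u_0u_1\cdots$ *follows $\beta$ on* a finite or infinite word $a_1a_2\cdots$ if it takes one step for each letter and, for each $i\ge1$,

$$u_i\in\Delta(u_{i-1},a_i,b_i)\ \text{ for some } b_i,\qquad \mathrm{obs}(u_i)=\beta(a_1\cdots a_i).$$

The guide is *$X$-safe at $v$* if, for every finite word $\alpha$, some path from $v$ that follows $\beta$ on $\alpha$ ends in $X$. These paths may leave $X$ on the way, and the path for $\alpha a$ need not extend the path for $\alpha$.

**Lemma 4.** Consider a closed reachability game, and let $X\supseteq T$ and $D=2^n$.

1. If $v\notin\Phi(X)$, some $D$-memory stopping strategy has no $X$-answer from $v$.
2. If $v\in\Phi(X)$, there is a guide that is $X$-safe at $v$ and such that, for every $\alpha\in\Sigma_P^D$, some path from $v$ that follows it on $\alpha$ ends in $T$.

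*Proof.* See the Appendix. ∎

In these games, we may therefore take $N=2^n$ for all the sets $W_i$.

**Lemma 5.** If $v\notin W_i$, then every strategy $\sigma$ of $F$ has a losing play from $v$ against some $iN$-memory strategy.

*Proof.* The claim is vacuous for $i=0$. Let $v\notin W_{i+1}$, and let $h$ be an $N$-memory stopping strategy without a $W_i$-answer from $v$. Some play of $\sigma$ against $h$ either is infinite and losing, or ends in a state $v'\notin W_i$. In the first case, replace $\mathsf{stop}$ in $h$ by any action.

In the second case, the continuation of $\sigma$ after this history has a losing play from $v'$ against some $iN$-memory strategy $h'$. Take the disjoint union of the two machines and start in the machine for $h$. Wherever that machine would stop on an observation $o$, use instead the transition of $h'$ on $o$ from its initial state. The result has at most $(i+1)N$ states and is consistent with the concatenation of the two plays. ∎

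**Theorem 6.** For a parity game with $n$ states, closed or not, the following are equivalent.

1. The game is robust.
2. Player $F$ beats the $k_0$-memory strategies, where $k_0=nN=2^{\mathrm{poly}(n)}$.
3. $v_0\in W$.
4. Player $F$ beats every finite set of strategies of $P$, whatever their memory.

For closed reachability games, one can take $k_0=n2^n$.

*Proof.* Statement 1 implies 2 by definition, 2 implies 3 by Lemma 5, and 3 implies 4 by Lemma 2. Statement 4 implies 1 because there are finitely many $k$-memory strategies for each $k$. ∎

### ROBUST is EXPTIME-complete.

Given a closed reachability game $G$, construct $G'$ as follows. Add a new initial state $s$ with a new observation, from which all actions lead to $v_0$. Give $F$ an action *restart*, which leads to $s$ from the non-target states of $G$ and leaves target states unchanged. Say that a strategy of $P$ *wins* $G$ if all its plays avoid $T$.

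**Lemma 7.** Player $F$ beats the $k$-memory strategies in $G'$ if and only if no $k$-memory strategy of $P$ wins $G$.

*Proof.* A machine that wins $G$ also wins $G'$ if it returns to its initial memory state on the new observation.

Suppose that no $k$-memory strategy wins $G$. As in [16], player $F$ tries the $k$-state machines for $G'$ one after another. For each candidate, it restarts and computes from the past observations the memory state of the candidate on arrival in $v_0$. Started in this memory state, the candidate does not win $G$, so some path to $T$ is consistent with it. Player $F$ follows this path, and moves to the next candidate if $P$ deviates. The target is reached at the latest when the actual machine is tried. ∎

To show that the cutoff must be exponential, we verify a binary counter one digit at a time, in the spirit of the succinct counters of [5]. A *checker* is a pair $(j,x)\in\{1,\dots,r\}\times\{0,1\}$. It reads letters $i\in\{1,\dots,r+1\}$.

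- If $j>i$, it is unchanged.
- If $j=i$, it requires $x=0$ and becomes $(j,1)$.
- If $j<i$, it requires $x=1$ and becomes $(j,0)$.

It *rejects* when a requirement fails. Suppose that $r$ checkers, one for each $j$, hold the binary digits of a number. The only letter that none of them rejects is the position of the lowest zero, or $r+1$ if there is none. This letter increments the number modulo $2^r$. Hence exactly one infinite word $\gamma=\gamma_1\gamma_2\cdots$ is rejected by none of the checkers $(j,0)$. Moreover, $\gamma_t=r+1$ exactly when $2^r$ divides $t$.

**Theorem 8.** ROBUST is EXPTIME-complete for parity games, and is EXPTIME-hard already for closed reachability games. For every $r\ge1$, there is a closed reachability game with $2r+3$ states in which $F$ beats the $k$-memory strategies exactly when $k<2^r$.

*Proof.* Membership follows from Lemma 3 and Theorem 6. It is EXPTIME-hard to decide whether a partially informed player can surely avoid a set of states, and a player who can do so can do it with finite memory [5, 17]. Nondeterminism in such a game can be expressed by actions of $F$. By Lemma 7, $G'$ is robust exactly when $P$ does not win $G$. This proves hardness.

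For the last claim, let $G$ have an initial state with its own observation, in which $F$ selects a checker $(j,0)$. All checkers share one observation and read the actions of $P$. Rejection leads to the target. Player $P$ wins exactly when it plays $\gamma$ after the first round. On a constant input, a $k$-state machine has an eventual period of at most $k$. Thus $2^r$ states are necessary, and they clearly suffice. Apply Lemma 7. ∎

## 4 Deterministic full-information player

The strategy of Lemma 2 keeps track of a set of opponents and may eliminate only one at a time. We now show that this is unnecessary in closed arenas.

Suppose that every $u\in W$ has a guide $\beta_u$ that is $W$-safe at $u$. For each nonempty word $\alpha$, fix a path $\rho(u,\alpha)$ from $u$ that follows $\beta_u$ on $\alpha$ and ends in $W$. In a reachability game, we use the guides of Lemma 4 and let $\rho(u,\alpha)$ end in $T$ when $|\alpha|=D$.

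The *guided actions* of a strategy $h$ at $u$ are

$$a_1=h(\mathrm{obs}(u)),\qquad a_{i+1}=h\big(\mathrm{obs}(u)\,\beta_u(a_1)\cdots\beta_u(a_1\cdots a_i)\big).$$

Suppose that $F$ follows $\rho(u,a_1\cdots a_j)$ against $h$. By induction on the rounds, $P$ plays $a_1,\dots,a_j$. The play therefore arrives in $W$, and the next action of $P$ is $a_{j+1}$. We call this a *probe of depth $j$*. Since $P$ moves first in each round, $F$ sees $a_{j+1}$ before it has to move again.

A probe reveals one more action, but it also changes the state of the arena and the memory of $P$. The next lemma lets $F$ use the information nevertheless.

**Lemma 9.** For each $K\ge2$, there is a deterministic procedure with the following property. Let $f$ map a set of at most $K$ elements to itself, let $\ell$ be a labeling of this set, and let $s_i=\ell(f^i(c))$ for some element $c$. Reading only $s_0,s_1,\dots$, the procedure halts after at most $K^3$ terms and correctly announces the next term. It stores the number of terms read, one term and one bit.

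*Proof.* Skip $K$ terms. Then do the following for $p=1,\dots,K$. Let $t$ be the index of the next unread term. Read $Kp$ terms, and test whether

$$s_t=s_{t+p}=\dots=s_{t+(K-1)p}.$$

If so, halt and announce that the next term, $s_{t+Kp}$, equals $s_t$.

The announcement is correct, because the first $K$ points of the orbit of $f^t(c)$ under $f^p$ exhaust that orbit. After the skipped terms, the orbit of $c$ is on a cycle of length at most $K$. The test succeeds at the latest when $p$ is this length. The number of terms read is at most $K+K^2(K+1)/2\le K^3$. ∎

Fix $k$ and put $K=\max(2,nk)$. For a machine with memory set $M$, a *configuration* is a pair $c=(u,m)\in W\times M$ at the beginning of a round. Its *forecast of depth $j$* is

$$\lambda_j(c)=(u,a_1\cdots a_j),$$

where the $a_i$ are the guided actions at $u$ of the machine started in $m$.

**Lemma 10.** For each $j\ge1$, player $F$ has a deterministic routine $R_j$ with the following property. Against any machine with at most $k$ states, and from any configuration, $R_j$ terminates in a configuration $c'$ and returns $\lambda_j(c')$ before $F$ moves in $c'$.

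Let $Q_j$ be $R_j$ followed by a probe of depth $j$. Then $Q_j$ takes at most $(2K^3)^{j-1}$ rounds and uses $3j\log_2K+O(j^2)$ bits.

*Proof.* The routine $R_1$ makes no move. It returns the current state and the current action of $P$.

Suppose that $R_j$ has been constructed, and fix the opponent's machine. Each call of a routine starts with fresh local memory. Since the arena is closed, the course of the call depends only on the configuration in which it starts. For a starting configuration $c$, let $g(c)$ be the configuration in which $R_j$ ends, and let $f(c)$ be the one in which $Q_j$ ends. The probe in $Q_j$ is based on a correct forecast, so it does end in $W$. Thus $f$ maps $W\times M$ to itself. At the end of $Q_j$, player $F$ has seen one more guided action and therefore knows

$$\ell(c)=\lambda_{j+1}(g(c)).$$

The routine $R_{j+1}$ calls $Q_j$ repeatedly and feeds the resulting labels to the procedure of Lemma 9. From the starting configuration $c$, these labels are $\ell(c),\ell(f(c)),\dots$. After $i\le K^3$ calls, the procedure announces $\ell(f^i(c))$, and the current configuration is $f^i(c)$. Now $R_{j+1}$ calls $R_j$ once. This leads to $c'=g(f^i(c))$, and the announced label is exactly $\lambda_{j+1}(c')$. The routine returns it. This description does not depend on the machine, as $f$ and $g$ occur only in the analysis.

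Let $q_j$ be the maximal duration of $Q_j$. Then $q_1=1$ and

$$q_{j+1}\le K^3q_j+q_j+1\le2K^3q_j.$$

At most $j$ levels of calls are active at any time. Each stores a counter bounded by $K^3$, a constant number of forecasts of $O(j)$ bits, a position in a probe, and a constant number of flags. ∎

**Theorem 11.** Consider a robust closed reachability game with $n$ states, and let $D=2^n$. For every $k$, player $F$ beats the $k$-memory strategies with a strategy that uses $3D\log_2k+O(1)$ bits and reaches the target within $O(k^{3D})$ rounds.

*Proof.* By Theorem 6, $v_0\in W$. Player $F$ runs $Q_D$, whose final probe ends in $T$. The bounds are those of Lemma 10. ∎

**Corollary 12.** Every closed reachability game satisfies exactly one of the following.

1. A single memoryless strategy of $F$ beats all strategies of $P$.
2. The game is robust, and the least memory needed to beat the $k$-memory strategies is $\Theta(\log k)$ bits.
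3. For no $k\ge n2^n$ does $F$ beat the $k$-memory strategies.

*Proof.* If the game is not robust, statement 3 holds by Theorem 6. Suppose that it is robust and that statement 1 fails. By positional determinacy of the perfect-information game, some map $\tau:V\to\Sigma_P$ avoids $T$ from $v_0$. The play of an $m$-state strategy $\sigma$ against $\tau$ is a lasso through at most $nm$ pairs of an arena state and a memory state. A machine with $nm$ states can reproduce the actions of $\tau$ on this play while ignoring its observations. If $\sigma$ beats the $k$-memory strategies, then $m>k/n$. Theorem 11 gives the upper bound. ∎

For parity objectives, a probe of bounded depth no longer suffices. However, a forecast of depth $O(k)$ determines the entire future.

**Theorem 13.** In a robust closed parity game, $F$ beats the $k$-memory strategies using $O(k^2)$ bits.

*Proof.* See the Appendix. ∎

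## 5 Randomized full-information player

In this section, $F$ may toss coins. The stimulus sees the history of the play but not the coins. The robot of the introduction must know $k$ to be certain of crossing safely. In closed arenas, an arbitrarily small risk can replace this knowledge.

**Theorem 14.** Consider a robust closed reachability game. Let $H$ be a countable family of strategies of $P$ with positive weights $\mu(h)$ of total at most $1$, and let $0<\varepsilon<1$. Then $F$ has a randomized strategy that, against each $h\in H$, reaches the target with probability at least $1-\varepsilon$ within a number of rounds polynomial in $(1+\log_2(1/\mu(h)))/\varepsilon$. The polynomial depends only on the game.

*Proof.* The strategy proceeds in phases $i=1,2,\dots$, each starting in $W$. Put $\eta_i=\varepsilon/(2i(i+1))$.

At the start of a phase, $F$ fixes a predictor $g$, which is a strategy of $P$ for the rest of the play. On each continuation, $g$ plays an action of greatest total weight among those members of $H$ that are consistent with the history before the phase and have agreed with $g$ since. A *mistake* is a round in which $P$ deviates from $g$, and it ends the phase. Each mistake at least halves the weight of the consistent members of $H$. Against $h$, there are therefore at most $L=1+\lfloor\log_2(1/\mu(h))\rfloor$ phases.

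Phase $i$ consists of *trials*. A trial starts in a state $u\in W$. Player $F$ computes the guided actions $a_1,\dots,a_D$ at $u$ of the current residual of $g$. It draws $J\in\{1,\dots,D\}$ with

$$\Pr[J\ge j]=\eta_i^{\,j-1}\qquad(1\le j\le D),$$

and follows $\rho(u,a_1\cdots a_J)$. There are three possibilities.

- A mistake occurs in the first round of the trial. Then $F$ stays in $W$ by Lemma 1 and starts the next phase.
- A mistake occurs in a later round of the trial. We count this as a *failure*.
- No mistake occurs. If $J=D$, the target is reached. Otherwise, the play is in $W$ and the next trial starts.

Fix $h$, and condition on the history before a trial whose first round is not a mistake. Let $j\in\{1,\dots,D\}$ be maximal such that the first $j$ guided actions of the residuals of $h$ and $g$ agree. This number does not depend on $J$.

If $J<j$, no mistake occurs in this trial or in the first round of the next. Call the trial *decisive* if $J\ge j$. If $J=j=D$, the target is reached. If $J=j<D$, the next trial opens with a mistake, which is harmless. If $J>j$, the trial fails. Hence the trial is decisive with probability at least $\eta_i^{D-1}$. Given that it is decisive, it fails with probability at most $\eta_i$.

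A phase contains at most one decisive trial. The total probability of failure is thus at most $\sum_i\eta_i=\varepsilon/2$. The expected number of rounds until the target or a failure is at most

$$E=L\,\big(D\,\eta_L^{\,1-D}+1\big).$$

By Markov's inequality, this number exceeds $2E/\varepsilon$ with probability at most $\varepsilon/2$. ∎

**Corollary 15.** A closed reachability game is robust if and only if, for every $\varepsilon>0$, one randomized strategy wins with probability at least $1-\varepsilon$ against every finite-memory opponent. In that case, the strategy can be chosen to do so within $\mathrm{poly}(k/\varepsilon)$ rounds against $k$-memory opponents, for all $k$ simultaneously.

*Proof.* There are $N_k=(k|\Sigma_P|)^{k|O|}$ machines with $k$ states and a fixed initial state. Give each of them weight $2^{-k}/N_k$, and apply Theorem 14. Conversely, if the game is not robust, there is a $k$ such that every deterministic strategy loses to one of these $N_k$ machines. Every randomized strategy then loses to one of them with probability at least $1/N_k$. ∎

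A stimulus can disturb the probes. For a known finite class of opponents, a different argument still gives a polynomial bound.

**Theorem 16.** Consider a robust reachability game, closed or not. Let $H$ be a finite nonempty set of strategies of $P$, and let $0<\varepsilon<1$. Then $F$ has a randomized strategy that, against every $h\in H$ and every stimulus, reaches the target with probability at least $1-\varepsilon$ within a number of rounds polynomial in $(1+\ln|H|)/\varepsilon$. The polynomial depends only on the game. For the $k$-memory strategies, the bound is $\mathrm{poly}(k/\varepsilon)$.

*Proof.* See the Appendix. ∎

## 6 Lower bounds on time and memory for the full-information player

We return to deterministic strategies. We show that the degree in Theorem 11 must be exponential in $n$, and that the theorem extends neither to parity objectives nor to arenas with a stimulus. The states $\mathsf{win}$ and $\mathsf{lose}$ are absorbing, and $\mathsf{win}$ is the target.

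### The rehearsal game.

Let $r\ge1$ and $d=2^r$. The closed game $E_r$ has the states $\mathsf{home}$, $\mathsf{win}$ and $\mathsf{lose}$, and a *guarded* and an *exposed* copy of each of the $2r$ checkers. The initial state $\mathsf{home}$ has observation $\#$, and all other states have observation $\bullet$. The actions of $P$ are $1,\dots,r$ and $\mathsf{exit}$.

1. In $\mathsf{home}$, the action $\mathsf{exit}$ leads to $\mathsf{win}$. After any other action, $F$ selects either copy of a checker $(j,0)$.
2. In a guarded state, $\mathsf{exit}$ leads to $\mathsf{win}$, and any other action leads to $\mathsf{home}$.
3. In an exposed state, $\mathsf{exit}$ leads to $\mathsf{lose}$. Any other action is read by the checker. If it rejects, the play moves to $\mathsf{win}$. Otherwise, $F$ selects either copy of the updated checker.

**Analysis of the rehearsal game.**

**Theorem 17.** The game $E_r$ has $4r+3$ states and is robust. For $k>d$, every strategy that beats the $k$-memory strategies needs at least $\big(k/(d^2+d)\big)^d$ rounds against one of them, and at least that many memory states.

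*Proof.* Let $X$ consist of $\mathsf{home}$, $\mathsf{win}$ and the guarded states. For robustness, it suffices to show $X\subseteq\Phi(X)$. From a guarded state, the play stops, reaches $\mathsf{win}$, or moves to $\mathsf{home}$. So consider a stopping strategy $h$ at $\mathsf{home}$ that does not stop or exit immediately, and put $a_t=h(\#\bullet^t)$.

Suppose that $a_t\in\{\mathsf{stop},\mathsf{exit}\}$ for some $t\le d$, and take the least such $t$. Then $F$ answers by being exposed for $t-1$ rounds and guarded in the next, unless it has already won. Otherwise, $a_1\cdots a_d$ is not a prefix of $\gamma$, since $\gamma_d=r+1$. Then $F$ selects a checker that rejects this word and stays exposed. This proves robustness.

Now let $\sigma$ beat the $k$-memory strategies. Let $h_0$ play $\gamma_t$ on the $t$-th $\bullet$ after the latest $\#$ when $t<d$, and play $1$ in all other rounds. It needs only a counter with values $0,\dots,d$. Hence the play of $\sigma$ against $h_0$ reaches $\mathsf{win}$.

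Cut this play, up to its arrival in $\mathsf{win}$, into *blocks* $1,\dots,z$, each starting with a round in $\mathsf{home}$. The *height* of a block is its number of exposed rounds. Every block except the last ends with one guarded round. The last has height at least $d$, since no checker rejects earlier. For $e<d$, a block therefore has height at least $e$ exactly when it contains an $(e+1)$-th round with observation $\bullet$.

Let $C=\lfloor k/(d+1)\rfloor$. Take a sequence

$$d>e_1\ge e_2\ge\dots\ge e_c\ge0\qquad\text{with }1\le c\le C.$$

Put $i_0=0$, and let $i_s$ be the first block after $i_{s-1}$ of height at least $e_s$. We claim that block $i_c$ exists and has height exactly $e_c$.

We use induction on $c$. If $c>1$, block $i_{c-1}$ has height less than $d$, so in all cases $i_{c-1}<z$. Thus $i_c$ exists. Consider a machine that plays like $h_0$ and also stores a stage in $\{1,\dots,c\}$. In stage $s<c$, it moves to the next stage when it reads a $\#$ that follows more than $e_s$ consecutive symbols $\bullet$. In stage $c$, it exits on the $(e_c+1)$-th consecutive $\bullet$. This machine has $c(d+1)\le k$ states. Its play against $\sigma$ agrees with that of $h_0$ until it exits on the $(e_c+1)$-th $\bullet$ of block $i_c$. Since $\sigma$ wins, that round is guarded. This proves the claim.

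The block $i_c$ determines the sequence. Indeed, block $i_s$ has height $e_s$, and the blocks strictly between $i_{s-1}$ and $i_s$ have smaller height. So $i_1,\dots,i_c$ are exactly those blocks among $1,\dots,i_c$ that are at least as high as all later blocks in this range.

There are $\binom{C+d}{d}-1$ sequences, and they yield distinct blocks other than the last. Therefore

$$z\ \ge\ \binom{C+d}{d}\ \ge\ \Big(\frac{C+1}{d}\Big)^d\ \ge\ \Big(\frac{k}{d^2+d}\Big)^d.$$

Finally, $h_0$ starts afresh in every block. If $\sigma$ had the same memory state at the start of two blocks, the play would cycle without reaching $\mathsf{win}$. Hence $\sigma$ has at least $z$ memory states. ∎

### The matching game.

This closed game has the states $\mathsf{wait}$, $0$, $1$ and $\mathsf{lose}$, all with the same observation. Player $P$ plays bits. In the initial state $\mathsf{wait}$, player $F$ chooses the next state among $\mathsf{wait}$, $0$ and $1$. In a state $x\in\{0,1\}$, the play moves to $\mathsf{lose}$ unless $P$ plays $x$, in which case $F$ chooses the next state in $\{0,1\}$. The objective is to visit $\{0,1\}$ infinitely often.

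**Proposition 18.** The matching game is robust, and beating the $k$-memory strategies requires at least $k-1$ bits.

*Proof.* A strategy of $P$ is just an infinite word. Against finitely many words, $F$ waits until only one is consistent with the play and then follows it. So the game is robust.

Suppose that an $m$-state strategy beats $w^\omega$ for every $w\in\{0,1\}^k$. Against $w^\omega$, the play is in $\{0,1\}$ after some number of rounds divisible by $k$. From then on, the action of $P$ always equals the state. The state and the memory of $F$ at that moment thus determine the rest of the play, and hence $w$. It follows that $2m\ge2^k$. ∎

### The stimulus game.

The states are $\mathsf{win}$, $\mathsf{lose}$, and a guarded and an exposed copy of each pair $(x,y)\in\{0,1\}^2$. The observation of $(x,y)$ is $x$, and that of the absorbing states is $0$. The game starts in the guarded copy of $(0,0)$. Player $P$ can wait or exit.

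In a guarded state $(x,y)$, exiting leads to $\mathsf{win}$. Waiting leads to a pair $(y,z)$, where the stimulus selects $z$ and $F$ selects the copy. In an exposed state, exiting leads to $\mathsf{lose}$ and waiting leads to $\mathsf{win}$.

**Proposition 19.** The stimulus game is robust. For $k\ge2$, beating the $k$-memory strategies requires more than $2^k$ rounds in the worst case, and more than $2^k/10$ memory states.

*Proof.* In a guarded state, $F$ knows the next observation. Against a known stopping strategy, it therefore knows the next action, and it selects the exposed copy exactly when that action is to wait. Hence the set $X$ consisting of $\mathsf{win}$ and the guarded states satisfies $X\subseteq\Phi(X)$. So the game is robust.

Let $\sigma$ beat the $k$-memory strategies, and let $P$ always wait. Let the stimulus make the observations spell a de Bruijn word $x_1x_2\cdots$ of length $2^k+k-1$ that starts with $0^k$. Every word of length $k$ occurs in it exactly once.

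Suppose that the first exposed round is $t\le2^k$, and let $w$ consist of the last $\min(t,k)$ letters of $x_1\cdots x_t$. The first occurrence of $w$ ends at position $t$. The usual pattern-matching machine, with $|w|\le k$ states, waits until the first occurrence of $w$ and then exits. It defeats $\sigma$, a contradiction.

Thus more than $2^k$ rounds start outside the target. They start with distinct pairs of an arena state and a memory state of $F$, since otherwise the stimulus could repeat a cycle forever. The arena has ten states. ∎

## 7 Conclusion

Whether limited memory of the environment helps the system for every memory bound is decidable, and one exponential bound settles it. In closed reachability games where it does, the system need not identify its opponent. A fixed number of counters lets it win in polynomially many rounds, and a small probability of failure removes the need to know the bound. These are polynomial bounds for each fixed game. For deterministic strategies, Theorem 17 shows that the exponent can be very large.

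It remains open whether the optimal exponent of a given game is computable, and where between $k$ and $k^2$ bits the worst-case memory for closed parity games lies.

## A Proofs

**Proof of Lemma 4.** A *belief* is a nonempty set of states with a common observation. Let $\mathrm{Post}(B,a)$ be the union of the sets $\Delta(u,a,b)$ over $u\in B$ and $b\in\Sigma_F$. Put $\mathrm{Post}(B,a,o)=\mathrm{Post}(B,a)\cap\mathrm{obs}^{-1}(o)$. Let $Y_0$ be the set of beliefs that meet $T$, and let

$$Y_{i+1}=Y_i\cup\{B\mid B\cap X\ne\emptyset\ \text{ and }\ \forall a\ \exists o:\ \mathrm{Post}(B,a,o)\in Y_i\}.$$

There are fewer than $D$ beliefs, so the sequence has stabilized at $Y=Y_D$. Every belief in $Y$ meets $X$, because $T\subseteq X$.

Suppose that $\{v\}\notin Y$. We define a stopping strategy that maintains a belief $B\notin Y$ containing the current state, starting with $\{v\}$. If $B\cap X=\emptyset$, it stops. Otherwise, it plays an action $a$ for which no $\mathrm{Post}(B,a,o)$ is in $Y$. It stores $\mathrm{Post}(B,a)$ and obtains the next belief from the next observation. This takes at most $2^n$ memory states. No play visits $T$, and plays stop only outside $X$. So the strategy has no $X$-answer, and $v\notin\Phi(X)$.

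Suppose that $\{v\}\in Y$. The *rank* of $B\in Y$ is the least $i$ with $B\in Y_i$. We define a guide that maintains a belief $B\in Y$, starting with $\{v\}$. On an action $a$, it selects an observation $o$ and replaces $B$ by $\mathrm{Post}(B,a,o)$. If the rank is positive, it selects $o$ so that the rank decreases. If the rank is zero, it selects $o$ so that the rank stays zero, which is possible because $T$ is absorbing.

The belief after $\alpha$ is exactly the set of endpoints of the paths from $v$ that follow the guide on $\alpha$. It always meets $X$, and it meets $T$ when $|\alpha|=D$. Thus the guide has the required properties.

In this second case, we also have $v\in\Phi(X)$. Given a stopping strategy, feed it $\mathrm{obs}(v)$ and then the observations with which the guide responds to its actions. If it stops after a word $\alpha$ of fewer than $D$ actions, $F$ follows a path for $\alpha$ that ends in $X$. Otherwise, $F$ follows a path of length $D$ that ends in $T$. The two cases are therefore exactly the two cases of the lemma. ∎

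**Proof of Theorem 13.** Fix $u\in W$. The *trace* of a path $u_0u_1\cdots$ on which $P$ plays $a_1a_2\cdots$ is the sequence of pairs $(a_i,\mathrm{obs}(u_i))$ for $i\ge1$. Consider the game in which one player picks $a_i\in\Sigma_P$ and the other responds with $o_i\in O$. The second player wins if

1. every finite prefix of $(a_1,o_1)(a_2,o_2)\cdots$ is the trace of a path from $u$ that ends in $W$, and
2. the whole sequence is the trace of a path from $u$ that satisfies $\varphi$.

This condition is $\omega$-regular. By the Büchi–Landweber theorem [6], one of the players has a finite-memory winning strategy.

Suppose that the first player has one. Let $P$ follow it, but stop as soon as condition 1 is violated. A stopped play then ends outside $W$. An infinite play satisfies condition 1, so it violates condition 2 and does not satisfy $\varphi$. This contradicts $u\in\Phi(W)$.

Hence the second player has a finite-memory winning strategy. It is a guide $\beta_u$ that is $W$-safe at $u$. Use these guides in Lemma 10, let $C$ bound their numbers of memory states, and put $L=Cnk$.

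For a $k$-state opponent, consider the sequence of guided actions paired with the responses of the guide. It is generated by iterating a map on triples that consist of a memory state of $P$, a memory state of the guide and an observation. It is therefore a lasso, with preperiod plus period at most $L$.

Two such lassos that agree on their first $3L$ terms are equal. Indeed, both are periodic after $L$ terms, with periods $p,q\le L$, and periodic sequences that agree on $p+q$ consecutive terms coincide [10]. A forecast of depth $3L$ thus determines the whole lasso.

Player $F$ runs $R_{3L}$ from $v_0\in W$, which takes $O(k^2)$ bits, and obtains the lasso for the current configuration. By condition 2, the product of the arena with this lasso has a path that satisfies $\varphi$. As $\varphi$ is a parity condition, the path can be chosen positionally in the product. Player $F$ follows it, storing only the forecast and a position in the lasso. Along this path, $P$ receives the observations of the guide and hence plays the guided actions. The play satisfies $\varphi$. ∎

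**Proof of Theorem 16.** We first bound the duration of answers. Fix $u\in W$, a stopping strategy and a $W$-answer to it. By König's lemma, there is a $t$ such that all plays of this answer reach $T$ or stop after at most $t$ completed rounds. The same answer works for every stopping strategy that agrees with the given one on sequences of length at most $t+1$. The space of stopping strategies is compact in the product topology. Hence a single $t$ works for all stopping strategies and all $u\in W$.

Call the nonempty observation sequences of length at most $t+1$ *nodes*, and let $C$ be their number. Put

$$\Lambda=1+\ln|H|,\qquad \eta=\frac{\varepsilon}{2C\Lambda},\qquad S=\Big\lceil\frac{2\Lambda}{\varepsilon\,\eta^{C+1}}\Big\rceil .$$

We show that $(t+1)S$ rounds suffice. Up to this horizon, $F$ has finitely many deterministic strategies. There are also finitely many pairs of a member of $H$ and a deterministic strategy of the stimulus. By the minimax theorem, it suffices to fix a distribution on these pairs and to find a strategy of $F$ that succeeds with probability at least $1-\varepsilon$ under it. Extend the stimulus strategies arbitrarily beyond the horizon.

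The strategy proceeds in phases that start in $W$. At the start of a phase, let $\nu$ be the conditional distribution of $h\in H$ given the entire history. For a node $w$, write $h[w]$ for the action of the current residual of $h$ on $w$. Let $g(w)$ be a most likely value of $h[w]$ under $\nu$, and let

$$e(w)=\nu\{h\mid h[w]\ne g(w)\}.$$

There are $C$ nodes, so one of the $C+1$ disjoint intervals $[\eta^{\ell+2},\eta^{\ell+1})$ with $0\le\ell\le C$ contains no value $e(w)$. For this $\ell$, put $\delta=\eta^{\ell+1}$. Then $\eta^{C+1}\le\delta\le1$, and every node satisfies $e(w)\ge\delta$ or $e(w)<\eta\delta$.

Consider the stopping strategy that stops at the nodes with $e(w)\ge\delta$ and plays $g(w)$ at the others. Player $F$ follows a $W$-answer to it of duration at most $t$. Within $t+1$ rounds, the phase ends in one of three ways.

- The target is reached.
- Player $P$ deviates from $g$ at a node with $e(w)<\eta\delta$. We count this as a failure. Its conditional probability is at most $C\eta\delta$.
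- A node $w$ with $e(w)\ge\delta$ is reached, in a state of $W$. Player $F$ observes the action of $P$, stays in $W$ by Lemma 1, and starts a new phase.

In the third case, the observed action has $\nu$-probability at most that of $g(w)$, which is at most $1-\delta$. The new conditional distribution $\nu'$ is therefore supported on a set of $\nu$-measure at most $1-\delta$. Its relative entropy satisfies

$$\mathrm{KL}(\nu'\,\|\,\nu)\ge-\ln(1-\delta)\ge\delta.$$

The expected decrease in the entropy of $\nu$ during a phase equals the expectation of $\mathrm{KL}(\nu'\,\|\,\nu)$ over all outcomes of the phase. Relative entropy is nonnegative, so this decrease is at least $\delta$ times the conditional probability that another phase follows.

Let $Z$ be the number of phases, and let $\delta_i$ be the parameter of phase $i$. The initial entropy is at most $\ln|H|$. Summing over the phases gives

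$$\mathbb E\Big[\sum_{i<Z}\delta_i\Big]\le\ln|H|,\qquad\text{and hence}\qquad \mathbb E\Big[\sum_{i\le Z}\delta_i\Big]\le\Lambda .$$

The total probability of failure is thus at most $C\eta\Lambda=\varepsilon/2$. Moreover, $\mathbb E[Z]\le\Lambda/\eta^{C+1}$, so $\Pr[Z>S]\le\varepsilon/2$ by Markov's inequality. With probability at least $1-\varepsilon$, the target is reached within $(t+1)S$ rounds. Since $t$ and $C$ depend only on the game, this bound is polynomial in $\Lambda/\varepsilon$. ∎
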